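# Distribution Testing under Secure Aggregation: Optimal Bit Complexity with Unlimited Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the communication cost of uniformity testing under secure aggregation. Each of $n$ clients holds one sample from a distribution on $k$ symbols. In each of arbitrarily many rounds, the server learns only the sum of the clients' messages in a finite abelian group. For distance $\varepsilon$ and every sample size $n\ge C\sqrt k/\varepsilon^2$, we show that the optimal cost is $\Theta\big(\ln(1+\lambda)/(\lambda^2\varepsilon^4)\big)$ bits per client, where $\lambda=\min\{n/k,\varepsilon^{-2}\}$. We first prove two information inequalities: one limits the detection of a weak correlation by two parties, and the other localizes a perturbation of the inputs of a sum. We then derive the lower bound and give a protocol that attains it up to an absolute constant. Finally, we apply the first inequality to multi-pass streaming, where it improves the dependence of the known lower bound from $\varepsilon^{-2}$ to the optimal $\varepsilon^{-4}$.

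## 1 Introduction

In federated learning, the samples stay with the clients and the server sees them only through sums of encoded messages. This is enforced by secure aggregation [Bonawitz et al., 2017]. Every client must send a masked element of the group in which the sum is taken, so the size of that group sets the communication cost. This cost has been studied for private mean estimation [Chen et al., 2022a], frequency estimation [Chen et al., 2022b] and heavy hitters [Gascón et al., 2023].

Another basic task is to check whether the data follow a prescribed distribution. Its canonical form is uniformity testing, which needs far fewer samples than estimation [Paninski, 2008]. It has been analyzed under constraints on individual messages [Acharya et al., 2022] and on memory [Diakonikolas et al., 2019, Li and Lyu, 2025]. As far as we know, its cost under secure aggregation has not been determined.

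### 1.1 Motivation

Sample-optimal testers rely on coincidences between samples of different clients, and a short sum hides most coincidences. However, the server may return to the same clients and choose each sum in view of the earlier ones. The question is how much such interaction can save. The lower bounds of Diakonikolas et al. [2019] allow one pass over the data. The multi-pass bound of Li and Lyu [2025] is a factor $\varepsilon^{-2}$ below the known upper bound, and so leaves room for a polynomial saving. We settle the question for secure aggregation up to constants, and for streaming up to logarithms.

### 1.2 Overview of Main Results

Let $b^*(n,k,\varepsilon)$ be the optimal number of bits per client. For $\varepsilon\le1/100$ and $n\ge C\sqrt k/\varepsilon^2$, Theorems 4.1 and 5.1 give

$$
b^*(n,k,\varepsilon)\asymp
\begin{cases}
\dfrac{k}{n\varepsilon^4}, & n\le k,\\[2mm]
\Big(\dfrac{k}{n\varepsilon^2}\Big)^2\ln\dfrac{\mathrm en}{k}, & k\le n\le k/\varepsilon^2,\\[2mm]
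\ln(1/\varepsilon), & n\ge k/\varepsilon^2 .
\end{cases}\tag{1}
$$

The lower bound allows any number of rounds, adaptively chosen groups, client-specific encoders, and public and private randomness. Theorem 6.1 shows that, up to logarithms, (1) also bounds from below the product of memory and passes of any streaming tester.

We reduce testing to two-party problems by the dyadic hybrid argument of Li and Lyu [2025], which builds on Dinur [2020]. The rest of the proof has two parts. A two-party inequality accounts simultaneously for the rarity of coincidences and for the weakness of the signal in each one; this gives the power $\varepsilon^{-4}$. An argument specific to sums then removes every loss in $\ln k$ and gains the factor $\ln(\mathrm en/k)$. The gain comes from adding up information over dyadic scales, an idea used for frequency moments by Braverman and Zamir [2025].

### 1.3 Organization of the Paper

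Section 2 defines the model and recalls known results. Section 3 proves the two information inequalities. The lower bound is in Section 4 and the matching protocol is in Section 5. Section 6 treats streaming algorithms, and Section 7 concludes.

## 2 Preliminaries

This section fixes the notation and collects the facts that we use. Information is measured in nats. The letters $C$ and $c_0$ denote positive absolute constants, which may change from line to line.

### 2.1 Problem Setup

Client $l\in[n]$ holds $z_l\in[k]$, where $k\ge2$ and the $z_l$ are i.i.d. with law $p$. Let $p_0$ be the uniform law.

**Definition 2.1** *In round $t$ of an aggregation protocol, the public coins and the earlier sums determine a finite abelian group $G_t$ and encoders $\phi_{t,l}$. Client $l$ applies $\phi_{t,l}$ to its sample and its private coins, and the sum of the $n$ results in $G_t$ is announced. The transcript $\Pi$ is the sequence of sums. The cost is the maximum of $\sum_t\log_2|G_t|$ over all executions.*

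A tester decides from $\Pi$ and the public coins. It must accept with probability at least $2/3$ if $p=p_0$, and reject with probability at least $2/3$ if $\mathrm{TV}(p,p_0)\ge\varepsilon$. We write $b^*(n,k,\varepsilon)$ for the infimum of the costs of testers.

Once a prior on the alternatives is chosen, all coins can be fixed so that the two acceptance probabilities still differ by $1/3$. In lower bounds we therefore take the protocol to be deterministic. If its cost is $b$, it has at most $2^b$ transcripts, because $\prod_t|G_t|^{-1}$ sums to at most one over them. Hence $\Pi$ has entropy at most $b$.

### 2.2 Hellinger Distance

Let $H^2(P,Q)=\sum_w(\sqrt{P(w)}-\sqrt{Q(w)})^2$. Then $H$ is a metric. Its square is jointly convex, decreases under data processing, and is at most $\min\{2,\mathrm{KL}(P\|Q)\}$. In particular,

$$\mathrm E\,H^2(P_{W|X},P_W)\le I(X;W).\tag2$$

The next lemma is due to Bar-Yossef et al. [2004] and Jayram [2009]. It was applied to distributed estimation by Braverman et al. [2016].

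**Lemma 2.2** *Let $P_S(w)=\prod_{j\in S}f_j(w)\prod_{j\notin S}g_j(w)$, for $S\subseteq[r]$, be probability distributions. Then $H(P_S,P_{S'})=H(P_{S\cup S'},P_\emptyset)$ for disjoint $S,S'$, and*

$$H^2(P_{[r]},P_\emptyset)\le4\sum_jH^2(P_{\{j\}},P_\emptyset).$$

**Proof.** The identity follows from $P_SP_{S'}=P_{S\cup S'}P_\emptyset$. Add trivial factors so that $r$ is a power of two. Euclidean vectors satisfy $\sum_{j<j'}\|v_j-v_{j'}\|^2\le r\sum_j\|v_j-v_0\|^2$, and a random perfect matching contains each pair with probability $1/(r-1)$. So the indices can be merged in pairs while the sum on the right grows by a factor at most $r/(r-1)$. Repeat, and use $\prod_{h\ge1}(1-2^{-h})^{-1}<4$. ∎

### 2.3 Known Bounds for Uniformity Testing

The following results serve only for comparison. Without constraints, $\Theta(\sqrt k/\varepsilon^2)$ samples are necessary and sufficient [Paninski, 2008, Acharya et al., 2015].

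With one pass and $m$ bits of memory, Diakonikolas et al. [2019] obtained the trade-off $mn=\tilde O(k/\varepsilon^4)$. They matched it in a restricted range of parameters and proved $mn=\Omega(k/\varepsilon^2)$ in general. For $r$ passes, Li and Lyu [2025] proved

$$mrn=\tilde\Omega(k/\varepsilon^2).\tag3$$

An $r$-round aggregation protocol of cost $b$ is an $r$-pass algorithm with memory $O(b)$, so (3) gives $b=\tilde\Omega(k/(rn\varepsilon^2))$.

## 3 Information Inequalities

In this section we prove the two inequalities on which the lower bounds rest. The first concerns arbitrary two-party protocols.

Let $\mu_+,\mu_-$ be positive probability vectors on a finite set, and put

$$\mu=\frac{\mu_++\mu_-}2,\qquad u=\frac{\mu_+-\mu_-}{\mu_++\mu_-}.$$

Consider independent pairs $(X_e,Y_e)$ indexed by a finite ordered set. Under $P$, each pair has law $\frac12(\mu_+^{\otimes2}+\mu_-^{\otimes2})$, whose mass at $(x,y)$ is $(1+u(x)u(y))\mu(x)\mu(y)$. Under $Q$, each pair has law $\mu^{\otimes2}$.

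Let $V$ be a finite-valued variable whose conditional law has the product form

$$\Pr\{V=v\mid X=x,Y=y\}=F_1(x,v)F_2(y,v).$$

Put $W_e=(V,X_{<e},Y_{>e})$. Write $[\nu,\nu']_e$ for the law of $W_e$ when $(X_e,Y_e)\sim\nu\otimes\nu'$ and the other pairs follow $P$.

**Theorem 3.1** *Let $\mu'$ and $\rho$ be probability vectors, and assume $u^2\mu\le K\mu'$ pointwise. Then $\mathrm{KL}(P_V\|Q_V)\le\Delta_X+\Delta_Y$, where*

$$\Delta_X=\sum_e\Big\{2K\,H^2\big([\mu_+,\rho]_e,[\mu_-,\rho]_e\big)+20K^2H^2\big([\mu',\rho]_e,[\rho,\rho]_e\big)\Big\}$$

*and $\Delta_Y$ is obtained by exchanging the two entries of each bracket.*

**Proof.** The first step follows Hadar et al. [2019]. Under $Q$, the vectors $X$ and $Y$ are independent given $V$. The chain rule therefore gives

$$I(X;Y)=\mathrm{KL}(P_{XYV}\|Q_{XYV})\ge\mathrm{KL}(P_V\|Q_V)+I(X;Y\mid V),$$

with information computed under $P$. Also $I(X;Y\mid V)=\sum_eI(X_e;Y\mid V,X_{<e})\ge\sum_eI(X_e;Y_e\mid W_e)$. Hence

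$$\mathrm{KL}(P_V\|Q_V)\le\sum_e\big\{I(X_e;Y_e)-I(X_e;Y_e\mid W_e)\big\}.\tag4$$

Fix $e$. Given $(X_{<e},Y_{>e})$, the vectors $X_{>e}$ and $Y_{<e}$ are independent. So $\Pr\{W_e=w\mid X_e=x,Y_e=y\}=f_w(x)g_w(y)$. We drop the index $w$, write $f(\nu)=\int f\,d\nu$, and set $a=f(u\mu)/f(\mu)$ and $a'=g(u\mu)/g(\mu)$. Bayes' rule gives

$$\frac{P(x,y\mid w)}{P(x\mid w)P(y\mid w)}=\frac{(1+u(x)u(y))(1+aa')}{(1+u(x)a')(1+au(y))}.$$

The $e$-th term of (4) thus equals

$$\mathrm E\ln(1+au(Y_e))+\mathrm E\ln(1+u(X_e)a')-\mathrm E\ln(1+aa').$$

The last expectation is $\mathrm{KL}(P_{W_e}\|[\mu,\mu]_e)\ge0$. The first is at most

$$\mathrm E[au(Y_e)]=\sum_wf(u\mu)g(u\mu)+\sum_w\frac{f(u\mu)^2}{f(\mu)}\,g(u^2\mu).$$

The first sum vanishes, since $\sum_wf_w(x)g_w(y)=1$ and $\int u\,d\mu=0$. For the second, $u\mu=(\mu_+-\mu_-)/2$ and the Cauchy–Schwarz inequality give

$$\frac{f(u\mu)^2}{f(\mu)}\le\min\Big\{\big(\sqrt{f(\mu_+)}-\sqrt{f(\mu_-)}\big)^2,\;Kf(\mu')\Big\}.$$

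Moreover $g(u^2\mu)\le Kg(\mu')\le2Kg(\rho)+2K\big(\sqrt{g(\mu')}-\sqrt{g(\rho)}\big)^2$. Therefore

$$\mathrm E[au(Y_e)]\le2KH^2([\mu_+,\rho],[\mu_-,\rho])+2K^2H^2([\mu',\mu'],[\mu',\rho]).$$

Let $H_X=H([\mu',\rho],[\rho,\rho])$ and $H_Y=H([\rho,\mu'],[\rho,\rho])$. By Lemma 2.2,

$$H([\mu',\mu'],[\rho,\rho])=H([\mu',\rho],[\rho,\mu'])\le H_X+H_Y.$$

So $H^2([\mu',\mu'],[\mu',\rho])\le(2H_X+H_Y)^2\le8H_X^2+2H_Y^2$. Adding the symmetric bound for $\mathrm E[u(X_e)a']$ completes the proof. ∎

The second inequality uses the group structure. For laws $P,P'$ on $[k]^n$ and $J\subseteq[n]$, let $d_J(P,P')$ be the squared Hellinger distance between the two resulting laws of $(\Pi,z_{J^c})$. It can only increase when $J$ shrinks.

**Theorem 3.2** *Consider a deterministic aggregation protocol. Let $J_1,\dots,J_r$ be disjoint subsets of $J$, and let $P,P'$ be product laws that agree outside their union. Let $P^{(j)}$ agree with $P'$ on $J_j$ and with $P$ elsewhere. Then*

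$$d_J(P',P)\le4\sum_{j=1}^rd_{J_j}(P^{(j)},P).$$

**Proof.** We may assume $J=\bigcup_jJ_j$. Let $V$ consist of $\Pi$ and the partial sums over each $J_j$ in every round. Given $z_{J^c}$, the inputs that produce a given value of $V$ form a product of subsets of the spaces $[k]^{J_j}$. So Lemma 2.2 applies to the conditional laws of $V$, and we average it over $z_{J^c}$.

For each $j$, the pair $(\Pi,z_{J_j^c})$ determines $(V,z_{J^c})$, because the partial sum over $J_j$ is the announced sum minus the other messages. Data processing completes the proof. ∎

## 4 Lower Bounds under Secure Aggregation

This section proves the lower half of (1).

**Theorem 4.1** *Let $n\ge1$, $k\ge2$, $0<\varepsilon\le1/100$ and $\lambda=\min\{n/k,\varepsilon^{-2}\}$. Then*

$$b^*(n,k,\varepsilon)\ge c_0\,\frac{\ln(1+\lambda)}{\lambda^2\varepsilon^4}.$$

For odd $k$, a tester on $[k]$ yields one on $[k-1]$ with distance $3\varepsilon/2$: each client replaces its sample by the symbol $k$ with probability $1/k$. So we assume that $k$ is even and $\varepsilon\le1/64$, and we write symbols as $(i,\sigma)\in[k/2]\times\{\pm1\}$.

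Until Section 4.5 we also assume $\lambda\varepsilon^2\le2^{-16}$, so that $\lambda=n/k$. Setting $\alpha=16\varepsilon$, we have

$$\alpha\le\tfrac14,\qquad\alpha\le\frac1{16\sqrt\lambda}.\tag5$$

We add fewer than $n$ silent clients so that the number of clients is a power of two.

### 4.1 Hybrid Distributions

The samples are generated from three independent ingredients.

- Each client is a *mask* with probability $1/2$. Let $M$ be the set of masks.
- Client $l$ has a uniform *default value* $\xi_l\in[k]$.
- For each $i$, client $l$ has a *ticket* $T_{l,i}\in\{0,\pm1\}$. A ticket with parameter $s=(s_+,s_-)\in[-\frac12,\frac12]^2$ equals $\sigma\in\{\pm1\}$ with probability $(1+s_\sigma)/(2k)$.

If $l\notin M$ and $i$ is the only index with $T_{l,i}\ne0$, set $z_l=(i,T_{l,i})$. Otherwise set $z_l=\xi_l$. We write $\nu_s$ for the law of a vector of independent tickets with parameter $s$.

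In *hybrid $j$*, the clients are cut into $2^j$ consecutive groups of equal size. Each group and each index $i$ receive an independent uniform sign $\theta$. Given the signs, the tickets are independent, and those of that group and index have parameter $s_\theta=(\alpha\theta,-\alpha\theta)$.

In the last hybrid the groups are singletons, and the samples are i.i.d. uniform. In hybrid $0$, given the signs, they are i.i.d. with

$$p(i,\sigma)=\frac{1+\gamma\alpha\theta_i\sigma}k,\qquad\gamma=\tfrac14(1-1/k)^{k/2-1}\ge\tfrac18.$$

Here $\mathrm{TV}(p,p_0)=\gamma\alpha/2\ge\varepsilon$. So the transcript of a tester has laws at total variation distance at least $1/3$ under the two extreme hybrids.

Fix $j$ and a deterministic protocol of cost $b$. Split each group of hybrid $j$ into halves, and let $A$ be the union of the left halves. A *cell* $e$ consists of a group and an index $i$. We denote its left half by $\Gamma$. Let $X_e$ and $Y_e$ be the index-$i$ tickets of its two halves, and put

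$$\lambda_j=|\Gamma|/k\le2^{-j}\lambda.$$

Hybrids $j$ and $j+1$ are the laws $P$ and $Q$ of Theorem 3.1, with $\mu_\theta=\nu_{s_\theta}$. Let $S(x)$ be the sum of a ticket vector and $|x|$ its number of nonzero entries. Then $u=\tanh(S\operatorname{artanh}\alpha)$, so

$$|u(x)|\le\alpha|S(x)|\le\alpha|x|.\tag6$$

Let $V$ consist of $\Pi$ and the partial sums over $A$. It has the required product form, and it is a function of $(\Pi,z_{A^c})$.

For a cell $e$ with sign $\theta$, let $\omega$ collect the signs of hybrid $j$, the set $M$, the defaults of the non-masks, and all tickets other than $X_e$. Given $\omega$, a law $\nu$ for $X_e$ induces a law for the samples, which is a product if $\nu$ is. We write $d_J(\nu,\nu')$ for the distance between the induced laws. Since $W_e$ is a function of $(\omega,\Pi,z_{A^c})$, the average of $\Delta_X$ over $\rho\in\{\mu_+,\mu_-\}$ is at most

$$2K\sum_e\mathrm E\,d_A(\mu_{-\theta},\mu_\theta)+20K^2\sum_e\mathrm E\,d_A(\mu',\mu_\theta).\tag7$$

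The term $\Delta_Y$ is treated identically, so it suffices to bound (7).

### 4.2 Influence of a Client

For $t\in(0,1]$, form $M_t$ by keeping each element of $M\cap A$ independently with probability $t$. For $l\in A$, let $P_z$ be the law of $\Pi$ in the following experiment: client $l$ holds $z$, the clients in $M_t\setminus\{l\}$ hold fresh uniform values, and all other clients keep their values from hybrid $j$. This law depends on $M_t\setminus\{l\}$ and on the kept values. Define

$$\psi_{l,t}(z)=H^2\Big(P_z,\frac1k\sum_{z'}P_{z'}\Big),\qquad D_l(z,t)=\mathrm E\,\psi_{l,t}(z),\qquad D_l(t)=\frac1k\sum_zD_l(z,t).$$

Given the signs, the function $\psi_{l,t}$ is independent of the mask status, default and tickets of client $l$.

**Lemma 4.2** *The function $D(t)=\sum_{l\in A}D_l(t)$ is nonincreasing, and $\int_0^1D(t)\,dt\le2b$.*

**Proof.** Enlarging $M_t$ averages over more uniform values, so monotonicity follows from joint convexity.

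Give the clients independent uniform times $t_l\in[0,1]$. Condition on the times, on $M$, and on the values outside $M\cap A$. The remaining values are independent and uniform. By the chain rule,

$$\sum_{l\in M\cap A}I\big(z_l;\Pi\mid z_{l'}:\ l'\in M\cap A,\ t_{l'}>t_l\big)\le b.$$

Given $l\in M$ and $t_l=t$, the other unrevealed clients are distributed as $M_t\setminus\{l\}$. By (2), the term of $l$ then has expectation at least $D_l(t)$. Finally, $\Pr\{l\in M\}=1/2$. ∎

We shall use the weighted influences

$$\Phi_{l,i}(t)=\frac1k\sum_{c\ge1}\frac{\mathrm e^{5c}}{(c-1)!}\Big\{D_l\big((i,1),\tfrac tc\big)+D_l\big((i,-1),\tfrac tc\big)+D_l\big(\tfrac tc\big)\Big\}.$$

Their sum over $l\in A$ and $i\in[k/2]$ is $\Phi(t)=\frac32\sum_c\frac{\mathrm e^{5c}}{(c-1)!}D(t/c)$. It is nonincreasing, and Lemma 4.2 gives

$$\Phi(1)\le\int_0^1\Phi(t)\,dt\le Cb.\tag8$$

### 4.3 Perturbation of a Block

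Fix a cell with index $i$, a block $B\subseteq\Gamma$ with $|B|\le k$, and $t\in(0,1]$. Put $J=(B\setminus M)\cup M_t$. In the next lemma, the arguments of $d_J$ describe the index-$i$ tickets on $B$. The other entries of $X_e$ keep the parameter $s_\theta$.

**Lemma 4.3** *We have*

$$\sum_{x\in\{0,\pm1\}^B}\nu_0(x)\,\mathrm e^{5|x|}\,\mathrm E\,d_J(x,0)\le C\sum_{l\in B}\Phi_{l,i}(t).\tag9$$

*If $s,s'\in[-\frac12,\frac12]^2$, possibly depending on $\theta$, satisfy $\|s-s'\|_\infty\le\delta$, then*

$$\mathrm E\,d_J(\nu_s,\nu_{s'})\le C\delta^2\sum_{l\in B}\Phi_{l,i}(t).\tag{10}$$

**Proof.** Let $|x|=c\ge1$. Assign the elements of $M_t$ independently and uniformly to $c$ parts, so that each part is distributed as $M_{t/c}$. Attach a different part to each $l\notin M$ with $x_l\ne0$. These are the only clients whose values can change. Theorem 3.2 bounds $d_J(x,0)$ by four times a sum of one term for each of them.

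The term of $l$ is a mean of $H^2(P_{z'},P_{z_l})$, computed with $M_{t/c}$. Here $z_l$ is the client's value without the new ticket, and $z'\in\{(i,x_l),\xi_l\}$ is its value with it. This distance is at most

$$2\big\{\psi_{l,t/c}((i,x_l))+\psi_{l,t/c}(\xi_l)+\psi_{l,t/c}(z_l)\big\}.$$

After averaging over $\omega$, the mean is taken under hybrid $j$ conditioned on all index-$i$ tickets on $B$ being zero. That event has probability $(1-1/k)^{|B|}\ge1/4$, so removing the conditioning costs a factor $4$. Given the signs, the laws of $\xi_l$ and $z_l$ are at most $2p_0$. Hence

$$\mathrm E\,d_J(x,0)\le C\sum_{l:\,x_l\neq0}\big\{D_l((i,x_l),t/c)+D_l(t/c)\big\}.$$

Since $\nu_0\{x_l=\sigma,\ |x|=c\}\le1/(k\,(c-1)!)$, this proves (9).

For (10), let $L_s=\nu_s/\nu_0$. On $[-\frac12,\frac12]^2$, the function $s\mapsto\ln L_s(x)$ vanishes at $0$ and is $(2|x|+4)$-Lipschitz in the sup norm. Consequently

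$$(L_s-L_{s'})^2/L_s\le C\delta^2\mathrm e^{5|x|},\qquad\nu_s(0)\ge\tfrac14\mathrm e^{-2}.$$

Fix $\omega$, $J$ and an outcome of $(\Pi,z_{J^c})$. Let $F(x)$ be its probability given the tickets $x$. Then $F(\nu_s)-F(\nu_{s'})=\int(L_s-L_{s'})(F-F(0))\,d\nu_0$. By Cauchy–Schwarz, its square is at most

$$\int\frac{(L_s-L_{s'})^2}{L_s}\big(\sqrt F-\sqrt{F(0)}\big)^2d\nu_0\;\cdot\int\big(\sqrt F+\sqrt{F(0)}\big)^2d\nu_s .$$

The second factor is at most $2F(\nu_s)+2F(0)\le CF(\nu_s)$. Use $(\sqrt y-\sqrt{y'})^2\le(y-y')^2/y$, sum over outcomes, and apply (9). ∎

### 4.4 Sparse and Dense Cases

We can now compare two consecutive hybrids.

**Proposition 4.4** *The KL divergence of the law of $\Pi$ under hybrid $j$ from its law under hybrid $j+1$ is at most $C\alpha^4b\,\lambda_j^2/\ln(1+\lambda_j)$.*

**Proof.** *Sparse case: $\lambda_j\le1$.* Apply Lemma 4.3 with $B=\Gamma$ and $t=1$, noting that $d_A\le d_J$. By (10) and (8), the first sum in (7) is at most $C\alpha^2b$.

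We have $\lambda_j\le\int|x|^2d\mu\le2\lambda_j$. By (6), we may take $\mu'\propto|x|^2\mu$ and $K=2\alpha^2\lambda_j$. Both $\mu'$ and $\mu_\theta$ are at most $\lambda_j^{-1}\mathrm e^{5|x|}\nu_0$. The triangle inequality and convexity give

$$d_J(\mu',\mu_\theta)\le2\int d_J(x,0)\,d(\mu'+\mu_\theta)(x).$$

By (9) and (8), the second sum in (7) is at most $Cb/\lambda_j$. Thus (7) is at most $C\alpha^4\lambda_jb$, as required.

*Dense case: $\lambda_j>1$.* Put $\eta=1/(16\sqrt{\lambda_j})$, so that $\alpha\le\eta$ by (5). We claim that, if $\|s-s_\theta\|_\infty\le\delta\le4\eta$, where $s$ may depend on $\theta$, then

$$\sum_e\mathrm E\,d_A(\nu_s,\mu_\theta)\le\frac{C\delta^2\lambda_jb}{\ln(1+\lambda_j)}.\tag{11}$$

Let $\beta\in[\lambda_j^{-1/2},1]$ be a power of two. Declare each client of $\Gamma$ *active* independently with probability $\beta$. Give the active tickets the parameter $s_\theta+(s-s_\theta)/\beta\in[-\frac12,\frac12]^2$, and the others the parameter $s_\theta$. The law of a ticket is affine in its parameter, so the resulting mixture is exactly $\nu_s$. By convexity we may condition on the active set $\Gamma'$.

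Cut $\Gamma'$ into $R=\lceil|\Gamma'|/k\rceil$ blocks of size at most $k$. Assign the elements of $M\cap A$ independently and uniformly to these blocks. Theorem 3.2 and (10) give

$$\mathrm E\,d_A(\nu_s,\mu_\theta)\le C\,\frac{\delta^2}{\beta^2}\;\mathrm E\sum_{l\in\Gamma'}\Phi_{l,i}(1/R).$$

Given $l\in\Gamma'$, the variable $R$ has the law of $R_\beta=\lceil(1+\mathrm{Bin}(|\Gamma|-1,\beta))/k\rceil$. So, for every admissible $\beta$, the left side of (11) is at most

$$C\delta^2\beta^{-1}\,\mathrm E\,\Phi(1/R_\beta).\tag{12}$$

Since $\beta\lambda_j\ge1$, we have $\mathrm ER_\beta^2\le C(\beta\lambda_j)^2$. Let $\tau(y)$ be the length of the interval $\{t\in(0,1]:\Phi(t)>y\}$. Markov's inequality gives

$$\Pr\{\Phi(1/R_\beta)>y\}\le\min\{1,C(\beta\lambda_j\tau(y))^2\}.$$

Summing two geometric series and using (8), we obtain

$$\sum_\beta\beta^{-1}\mathrm E\,\Phi(1/R_\beta)\le C\lambda_j\int_0^\infty\tau(y)\,dy=C\lambda_j\int_0^1\Phi(t)\,dt\le C\lambda_jb.$$

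There are at least $c_0\ln(1+\lambda_j)$ admissible values of $\beta$. Averaging (12) over them proves (11).

It remains to choose $\mu'$. By (6), $u^2\le(\alpha/\eta)^2(\mathrm e^{\eta S}+\mathrm e^{-\eta S})$. A ticket $T$ with parameter $s_\theta$ satisfies $|\mathrm E\,\mathrm e^{\pm\eta T}-1|\le3\eta^2/k$. Hence the measure $(\mathrm e^{\eta S}+\mathrm e^{-\eta S})\mu$ has mass at most $2\mathrm e^{3\lambda_j\eta^2}\le3$. Let $\mu'$ be its normalization and $K=768\alpha^2\lambda_j$.

The law $\mu'$ is a mixture of four exponential tilts, each of the form $\nu_s$ with $\|s\|_\infty\le3\eta$. Apply (11) with $\delta=2\alpha$ to the first sum in (7). Apply it with $\delta=4\eta$, together with convexity, to the second. Both terms of (7) are then at most $C\alpha^4\lambda_j^2b/\ln(1+\lambda_j)$. ∎

The function $y/\ln(1+y)$ is increasing, so $\lambda_j^2/\ln(1+\lambda_j)\le2^{-j}\lambda^2/\ln(1+\lambda)$. By Pinsker's inequality and the triangle inequality, every tester satisfies

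$$\frac13\le C\sum_{j\ge0}\Big(\frac{2^{-j}\alpha^4b\,\lambda^2}{\ln(1+\lambda)}\Big)^{1/2}.$$

This proves Theorem 4.1 when $\lambda\varepsilon^2\le2^{-16}$.

### 4.5 Large-sample Case

If $\lambda\varepsilon^2>2^{-16}$, it suffices to show $b\ge c_0\ln(1/\varepsilon)$. Take the single alternative $p(i,\sigma)=(1+2\varepsilon\sigma)/k$ and a deterministic protocol. A given transcript occurs exactly when an equation $\sum_l\phi_l(z_l)=g$ holds in a fixed group of order $N\le2^b$.

For a character $\chi$ of this group, $Z_l=\chi(\phi_l(z_l))$ is an $N$-th root of unity. Let $1-\pi_l$ be the probability of its most likely value under $p_0$. Centering at that value gives

$$|\mathrm E_pZ_l-\mathrm E_{p_0}Z_l|\le4\varepsilon\pi_l.$$

Distinct roots are at distance at least $4/N$. Under either law, $Z_l$ differs from an independent copy $Z_l'$ with probability at least $\pi_l/4$. So

$$1-|\mathrm EZ_l|^2=\tfrac12\mathrm E|Z_l-Z_l'|^2\ge2\pi_l/N^2,$$

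and $|\mathrm EZ_l|\le\mathrm e^{-\pi_l/N^2}$. With $y=\sum_l\pi_l$, telescoping gives

$$\Big|\prod_l\mathrm E_pZ_l-\prod_l\mathrm E_{p_0}Z_l\Big|\le4\varepsilon y\,\mathrm e^{1-y/N^2}\le4\varepsilon N^2.$$

By Fourier inversion, the two probabilities of the transcript differ by at most $4\varepsilon\cdot4^b$. There are at most $2^b$ transcripts, so $1/3\le2\varepsilon\cdot8^b$. This completes the proof of Theorem 4.1. ∎

## 5 A Matching Protocol

In this section we show that the lower bound is attained. The protocol evaluates a standard chi-square statistic [see Acharya et al., 2015] on a random part of the domain.

**Theorem 5.1** *There is an absolute constant $C_1$ such that, under the conditions of Theorem 4.1 and for $n\ge C_1\sqrt k/\varepsilon^2$,*

$$b^*(n,k,\varepsilon)\le C\,\frac{\ln(1+\lambda)}{\lambda^2\varepsilon^4}.$$

**Proof.** Put $\kappa=\frac12\min\{n/k,C_1/\varepsilon^2\}\asymp\lambda$ and $\delta=\kappa\varepsilon^2$. Let

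$$k'=\min\Big\{k,\ \big\lceil\max\{C_1^2/(4\delta^2),\,C_1/\varepsilon\}\big\rceil\Big\},$$

so that $\delta^2k'\ge C_1^2/4$. With public coins, choose a uniform $k'$-subset $U\subseteq[k]$ and use a $\mathrm{Poisson}(\kappa k)$ number of clients. For large $C_1$, this number exceeds $n$ with probability at most $0.01$, which we count as an error.

The counts $N_z$ are independent Poisson variables with means $\kappa a_z$, where $a_z=kp(z)$. Define

$$N_U=\sum_{z\in U}N_z,\qquad Z=\sum_{z\in U}(N_z-\kappa)^2-N_U,\qquad T=\kappa^2\sum_{z\in U}(a_z-1)^2,$$

and $T_0=\kappa^2\varepsilon^2k'/4$. Given $U$, we have $\mathrm EZ=T$ and

$$\operatorname{Var}Z=\sum_{z\in U}\big\{2\kappa^2a_z^2+4\kappa^3a_z(a_z-1)^2\big\}\le4\big(\kappa^2k'+T+\kappa T+T^{3/2}\big).$$

Suppose $\mathrm{TV}(p,p_0)\ge\varepsilon$. Then $\sum_{z\in U}(1-a_z)_+$ has mean at least $\varepsilon k'$. Its variance is at most its mean, and is zero if $k'=k$. So it is at least $\varepsilon k'/2$ with probability $0.99$, and then $T\ge T_0$.

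The ratios $\kappa^2k'/T_0^2$, $1/T_0$ and $\kappa/T_0$ are all $O(1/C_1)$. By Chebyshev's inequality, with probability $0.99$ we have $Z\le T_0/8$ when $p=p_0$, and $Z\ge T_0/2$ when $T\ge T_0$. The tester compares $Z$, or an estimate of it, with $T_0/4$.

For every $p$, Markov's inequality gives $N_U\le100\kappa k'$ with probability $0.99$. On this event, a sum modulo an integer of order $\kappa k'$ reveals $N_U$, or any sum of the counts in $U$ with prescribed signs. The first round obtains $N_U$. There are then two cases.

*Case $\delta^2\le\varepsilon$.* Here $k'=O(\delta^{-2})$. Place $U$ at the leaves of a complete binary tree with fewer than $2k'$ leaves. Whenever an internal node has a known count $N\ge2$, obtain the count of its left child by a sum modulo $N+1$. This also gives the count of its right child. The procedure finds all counts $N_z\ge2$, and hence

$$Z=\sum_{z\in U}N_z(N_z-1)-2\kappa N_U+\kappa^2k'.$$

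A node with Poisson mean $y$ costs at most $\min\{y^2,\log_2(1+y)\}$ bits on average. Under $p_0$, the expected cost is therefore at most

$$\sum_{h\ge1}2k'2^{-h}\min\{(\kappa2^h)^2,\log_2(1+\kappa2^h)\}\le Ck'\ln(1+\kappa).$$

The protocol rejects as soon as the next sum would take it past $100$ times this bound. The first round also costs $O(k'\ln(1+\kappa))$, so the total is $O(\delta^{-2}\ln(1+\kappa))$ on every execution.

*Case $\delta^2>\varepsilon$.* Here $k'=O(1/\varepsilon)$ and $\kappa\ge\varepsilon^{-3/2}$, so a signed sum costs $O(\ln(1+\kappa))$ bits. Following Alon et al. [1999], draw independent uniform signs $\sigma_z$. Given the counts, $\big(\sum_{z\in U}\sigma_z(N_z-\kappa)\big)^2$ has mean $Z+N_U$ and variance at most $2(Z+N_U)^2$.

Averaging $O(\delta^{-2})$ copies estimates $Z+N_U$ with relative error $\min\{1/8,\delta/6400\}$, with probability $0.99$. The resulting estimate of $Z$ has error at most $|Z|/8+T_0/16$. It therefore falls on the correct side of $T_0/4$.

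In both cases the total error probability is below $1/3$. ∎

**Remark 5.2** *At the optimal sample size $n\asymp\sqrt k/\varepsilon^2$, with $n\le k$, formula (1) gives $\Theta(n)$ bits per client. Without aggregation, $\lceil\log_2k\rceil$ bits per client suffice. For fixed $\varepsilon$, secure aggregation thus has an exponential price that no amount of interaction removes.*

## 6 Multi-pass Streaming

Theorem 3.1 does not use the group structure, so it also applies to general algorithms with little memory. Consider a tester that reads $z_1,\dots,z_n$ in this order $r$ times and keeps $m\ge1$ bits between samples. Its update rules may depend on the time and on free randomness.

**Theorem 6.1** *For $k\ge2$ and $0<\varepsilon\le1/100$, every such tester satisfies*

$$mr\ge\frac{c_0\,k^2}{\varepsilon^4\,n(n+k)\,\ln^4(nk/\varepsilon)}.$$

**Proof.** Make the reductions at the start of Section 4 and fix the randomness. If $n\varepsilon^2/k>2^{-16}$, the claim is trivial. Otherwise use the hybrids of Section 4.1.

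In step $j$, let $V$ list the memory states at the ends of all half-groups in all passes. It has the product form, determines the output, and has entropy at most $2^{j+1}mr$. Take

$$K=\int u^2d\mu\le2\alpha^2\lambda_j\le\tfrac18,\qquad\mu'=u^2\mu/K.$$

Let $\rho$ be $\mu$ conditioned on $|u|\le1/2$. By Chebyshev's inequality, $\rho\le2\mu$. Put $h_e(x)=H^2([x,\rho]_e,[\rho,\rho]_e)$. By convexity,

$$K^2H^2([\mu',\rho]_e,[\rho,\rho]_e)\le K\int u^2h_e\,d\mu.$$

Let $F(x)$ be the probability of a fixed outcome under $[x,\rho]_e$. Then $F(\mu_+)-F(\mu_-)=2\int u\,(F-F(\rho))\,d\mu$. By Cauchy–Schwarz and $F(\rho)\le2F(\mu)$, its square is at most

$$24F(\mu)\int u^2\big(\sqrt F-\sqrt{F(\rho)}\big)^2d\mu.$$

Dividing by $2F(\mu)$ and summing over outcomes gives $H^2([\mu_+,\rho]_e,[\mu_-,\rho]_e)\le12\int u^2h_e\,d\mu$. So $\Delta_X\le44K\sum_e\int u^2h_e\,d\mu$.

Given $Y_e=y$ with $|u(y)|\le1/2$, the law of $X_e$ is at least $\mu/2$. Convexity, the triangle inequality and (2) therefore give

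$$\int h_e\,d\mu\le C\,I(X_e;W_e\mid Y_e)\le C\,I(X_e;V\mid X_{<e},Y).$$

These terms sum to at most $C2^jmr$.

Let $L=\ln(nk/\varepsilon)$. Under $\mu_\pm$, the variable $S$ is a sum of independent terms bounded by one. Its variance is at most $\lambda$ and its mean is at most $\sqrt\lambda$ in absolute value. By Bennett's inequality [Bennett, 1962] and (6), the level $\tau=C\alpha L\sqrt{1+\lambda}$ satisfies $\mu\{|u|>\tau\}\le\varepsilon^2/(nk)$. There are at most $nk$ cells and $u^2h_e\le2$, so

$$\Delta_X\le CK\big(\tau^22^jmr+\varepsilon^2\big)\le C\varepsilon^4\lambda(1+\lambda)L^2mr.$$

The same holds for $\Delta_Y$. Pinsker's inequality over the $O(L)$ steps yields $1\le C\varepsilon^4\lambda(1+\lambda)L^4mr$. ∎

For $n\le k$, the theorem reads $mrn=\tilde\Omega(k/\varepsilon^4)$. This improves (3) by a factor $\varepsilon^{-2}$ and matches the one-pass trade-off of Diakonikolas et al. [2019].

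## 7 Conclusion

We have determined, up to absolute constants, the number of bits needed to test uniformity under secure aggregation with unlimited interaction. The cost decreases like $1/n$ while samples are fewer than symbols. It then decreases like $\ln(\mathrm en/k)/n^2$, and it levels off at $\ln(1/\varepsilon)$. The same two-party inequality gives the optimal power of $\varepsilon$ for multi-pass streaming.

We have not determined the logarithmic factors for general streaming algorithms, nor the least number of rounds needed to attain (1).
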